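# Sharp Centrality and Neighborhood Bounds for an Ai–Zhang Type Interior Point Algorithm for Sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how much centrality the Ai–Zhang type algorithm of E.-Nagy and Varga can lose on a $\mathcal P_*(\kappa)$ linear complementarity problem of size $n$. These authors asked whether, with the theoretical fixed step length and a well-centered start, the coordinates of the scaled vector $\mathbf v$ remain between two constants that are at least one. We prove the upper bound and disprove the lower one. For fixed algorithm parameters, a start on the central path, large $n$ and $1+4\kappa\le 2^{n/2}$, we find the worst case up to constants: the largest complementarity product is $1+\Theta(n^{-1/2})$ times the mean, $\Theta(\sqrt n)$ coordinates of $\mathbf v$ are below one, and the Euclidean proximity measure is $\Theta(n^{1/4})$. In the same range, the iterates can reach a constant fraction of the neighborhood radius, which has order $1/(1+\kappa)$. If this radius is enlarged by a sufficiently large constant factor (while remaining at most $1/2$), the algorithm with exact line search breaks down on a $3\times3$ problem. No transforming function permits a radius independent of $\kappa$ when the step along the positive part of the direction is a fixed constant.

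**Keywords** Linear complementarity problems · Interior point algorithms · Wide neighborhoods · Handicap · Worst-case examples

## 1 Introduction

In this paper, we study the limits of the analysis of a long-step interior point algorithm (IPA) for linear complementarity problems (LCPs) with sufficient matrices. Kojima et al. [12] showed that these problems can be solved in time polynomial in the input size and in the handicap $\kappa$ of the matrix. The handicap can be exponentially large [5]. Recently, E.-Nagy and Végh [8] reduced its effect by rescaling, and Ma et al. [13] obtained a square-root dependence on it, at the price of a higher power of $n$, by measuring centrality in a weighted norm.

Ai and Zhang [1] split the Newton direction according to the signs of its right-hand side and gave the negative and positive parts separate step lengths, $\alpha_1$ and $\alpha_2$. For monotone LCPs, this yields the complexity of short-step methods in a wide neighborhood. Potra [16] extended the approach to sufficient problems, in a neighborhood that does not involve $\kappa$. E.-Nagy and Varga [7] combined it with the algebraic equivalent transformation of Darvay [3], using the function $\varphi(t)=t-\sqrt t$ of [4]. Their IPA takes $\alpha_2=1$, and its neighborhood has radius $\beta/(1+4\kappa)$. They raised two questions.

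The first concerns the vector $\mathbf v=\sqrt{\mathbf{xs}/(\tau\mu)}$, where $\tau$ is the update parameter. The analysis in [7] allows its coordinates to fall below $1$ and to grow to $\sqrt{n/\tau}$. In the experiments with the theoretical step length and a central start, however, all of them stayed within $0.006$ of $1/\sqrt\tau=2$. The authors asked [7, Sect. 6.2] whether a well-centered start guarantees
$$\underline\nu\,\mathbf e\le\mathbf v\le\bar\nu\,\mathbf e\quad\text{with constants}\quad 1\le\underline\nu\le1/\sqrt\tau\le\bar\nu. \tag{1}$$
If it did, the positive part of the direction would never be used.

We prove that the upper bound holds. If $n\ge\beta/\tau$ and the start is central, then $\tau v_i^2\le1+\sqrt{\beta/(\tau n)}$ at every iteration, for every $\kappa$ (Theorem 4.1). The lower bound fails. For fixed $\beta,\tau$, large $n$ and $1+4\kappa\le2^{n/2}$, we construct an LCP with handicap $\kappa$ on which $\Omega(\sqrt n)$ coordinates are below $1$ simultaneously (Theorem 5.1). For $\kappa=0$, it is a self-dual linear program. The two theorems match up to constants, and they show that the worst value of $\|\mathbf{xs}/\mu-\mathbf e\|$ is $\Theta(n^{1/4})$. We have not optimized the constants, and the proof of the lower bound needs a very large $n$.

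The second question is whether the neighborhood has to depend on $\kappa$. It is suggested in [7, Sects. 1 and 7] that this is so for some transforming functions and not for others. We show that if $\alpha_2$ and the radius $\rho$ are constants, then for every transforming function the method with exact line search breaks down on a $3\times3$ problem (Theorem 6.1). This includes the greedy variant of [7]. For $t-\sqrt t$, fixed $\tau\le1/4$ and $\rho\le1/2$, the threshold is $\alpha_2\rho=\Theta(1/(1+\kappa))$ (Theorem 6.2).

The closest earlier lower bounds concern iteration counts in linear programming [2, 6, 17]. In a spirit similar to ours, Gu and Roos [9] refuted a constant bound that experiments had suggested for an infeasible IPA. Our large examples use the doubling mechanism of Klee and Minty [11] and Murty [15], and they weight the central path by repetition, as Deza et al. [6] do. Estimates of the extreme complementarity products under short steps go back to the analysis of primal-dual affine scaling methods [10, 14].

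Vectors are set in bold, and products, quotients and functions of vectors are taken componentwise. We write $\mathbf u^+=\max\{\mathbf u,\mathbf 0\}$ and $\mathbf u^-=\min\{\mathbf u,\mathbf 0\}$. The all-one vector is $\mathbf e$, the Euclidean norm is $\|\cdot\|$, and $\log$ is the natural logarithm. A superscript $(k)$ refers to the $k$th iterate.

Sections 2 and 3 recall the problem and the algorithm. Section 4 proves the upper bound on $\mathbf v$, and Sect. 5 gives the matching examples. Section 6 deals with the radius of the neighborhood, and Sect. 7 concludes.

## 2 The Linear Complementarity Problem

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP asks for vectors satisfying
$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf{xs}=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0 .$$
Let $\mathcal F_+$ be the set of positive solutions of the first equation. For $\kappa\ge0$ we put
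$$K=1+4\kappa .$$
The matrix $M$ belongs to $\mathcal P_*(\kappa)$ if
$$\big\|(\mathbf x(M\mathbf x))^-\big\|_1\le K\big\|(\mathbf x(M\mathbf x))^+\big\|_1\quad\text{for all }\mathbf x\in\mathbb R^n. \tag{2}$$
The least such $\kappa$ is the handicap of $M$. The matrices with finite handicap are exactly the sufficient ones [18], and they include all matrices with positive principal minors [12].

For $(\mathbf x,\mathbf s)\in\mathcal F_+$ and $\tau\in(0,1)$, let
$$\mu=\frac{\mathbf x^T\mathbf s}{n},\qquad \mathbf w=\frac{\mathbf{xs}}{\mu},\qquad \mathbf v=\sqrt{\frac{\mathbf w}{\tau}} .$$
The coordinates of $\mathbf w$ have mean $1$, so $\|\mathbf v\|^2=n/\tau$. The point is *central* if $\mathbf w=\mathbf e$. All our examples use $\mathbf q=\mathbf e-M\mathbf e$ and the central start $(\mathbf e,\mathbf e)$, which is the standard setting of the experiments in [7].

## 3 The Algorithm

A *transforming function* is a continuously differentiable $\varphi:(\xi,\infty)\to\mathbb R$ with $\varphi'>0$ and $\xi\in[0,1)$. It defines
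$$p(t)=\frac{\varphi(1)-\varphi(t^2)}{t\,\varphi'(t^2)},\qquad \mathbf p=p(\mathbf v).$$
The function $p$ is continuous and has the sign of $1-t$. The neighborhood of radius $\rho$ is
$$\mathcal W_\rho=\{(\mathbf x,\mathbf s)\in\mathcal F_+:\ \mathbf v>\sqrt\xi\,\mathbf e,\ \|\mathbf p^+\|\le\rho\}.$$
For step lengths $\alpha=(\alpha_1,\alpha_2)$, put $\mathbf r=\alpha_1\mathbf p^-+\alpha_2\mathbf p^+$. The next point is $\mathbf x(\alpha)=\mathbf x+\Delta\mathbf x$, $\mathbf s(\alpha)=\mathbf s+\Delta\mathbf s$, where
$$\Delta\mathbf s=M\Delta\mathbf x,\qquad \frac{\Delta\mathbf x}{\mathbf x}+\frac{\Delta\mathbf s}{\mathbf s}=\frac{\mathbf r}{\mathbf v}. \tag{3}$$
This system has a unique solution when $M$ is sufficient [12].

Until the end of Sect. 5, we work in the setting of [7]: $M\in\mathcal P_*(\kappa)$, $\varphi(t)=t-\sqrt t$, $\xi=1/4$, and
$$0<\beta\le\tfrac12,\qquad 0<\tau\le\tfrac14,\qquad \beta\tau\le\tfrac1{16},\qquad \alpha_*=\frac1K\sqrt{\frac{\beta\tau}{n}}\le\frac1{4K}. \tag{4}$$
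The neighborhood $\mathcal W(\tau,\beta,\kappa)$ of [7] is $\mathcal W_{\beta/K}$.

Given $\rho$ and $\alpha_2$, we call $\alpha_1$ *admissible* if the next point lies in $\mathcal W_\rho$. The step is repeated until $\mathbf x^T\mathbf s\le\varepsilon$, using one of three rules.

- The **fixed-step method** starts in $\mathcal W_{\beta/K}$ and takes $\alpha=(\alpha_*,1)$. It is the method of [7, Theorem 5.1 and Sect. 6.2].
- The **minimizing rule** takes the admissible $\alpha_1\in(0,1]$ that minimizes $\mu(\alpha)$. For $\rho=\beta/K$ and $\alpha_2=1$, it is [7, Algorithm 1].
- The **greedy rule** takes the largest admissible $\alpha_1$ with $\mu(\alpha)\le\mu$. For $\rho=\beta$ and $\alpha_2=1$, it is [7, Algorithm 2].

Let $\mathbf{dx}=\mathbf v\Delta\mathbf x/\mathbf x$ and $\mathbf{ds}=\mathbf v\Delta\mathbf s/\mathbf s$. Then $\mathbf{dx}+\mathbf{ds}=\mathbf r$, so $\mathbf{dx}\,\mathbf{ds}\le\mathbf r^2/4$ and
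$$\mathbf x(\alpha)\mathbf s(\alpha)=\tau\mu(\mathbf v^2+\mathbf{vr}+\mathbf{dx}\,\mathbf{ds})\le\tau\mu\left(\mathbf v+\tfrac12\mathbf r\right)^2. \tag{5}$$
Applying (2) to $\Delta\mathbf x$ gives the standard estimates
$$\|(\mathbf{dx}\,\mathbf{ds})^-\|_1\le\tfrac K4\|\mathbf r\|^2,\qquad -\kappa\|\mathbf r\|^2\le\mathbf{dx}^T\mathbf{ds}\le\tfrac14\|\mathbf r\|^2. \tag{6}$$

For $\varphi(t)=t-\sqrt t$, we have
$$p(t)=\frac12\left(\frac1{2t-1}-(2t-1)\right),\qquad t^2+t\,p(t)=\frac{t^2}{2t-1}\ge1. \tag{7}$$
Thus $p$ is convex and decreasing. Since $p(4/5)>1/2$,
$$\mathbf v>\tfrac45\mathbf e\quad\text{on }\mathcal W_\rho\text{ whenever }\rho\le\tfrac12. \tag{8}$$
We use two auxiliary functions,
$$\theta(t)=\max\Big\{0,\,1-\frac1{2t-1}\Big\},\qquad P(u)=\max\{0,\,p(\sqrt u)\}.$$
The function $\theta$ is nondecreasing, $0\le\theta<1$, and $\theta(2)=2/3$. Moreover, $\mathbf p^-=-\mathbf v\theta(\mathbf v)$, which gives $\|\mathbf p^-\|^2\le n/\tau$. The function $P$ is convex and nonincreasing. Its Lipschitz constant on $[16/25,\infty)$ is $\frac58|p'(4/5)|=\frac{85}{36}<\frac83$.

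For $\alpha_2=1$, the following statement is essentially [7, Lemmas 5.5 and 5.9]. We adapt that argument to a general $\alpha_2$, which will be needed in Sect. 6.

**Proposition 3.1** *Let $\rho\in(0,1/2]$ and $\alpha_2\in(0,1]$ satisfy $\alpha_2\rho=\beta/K$. At every point of $\mathcal W_\rho$, the value $\alpha_1=\alpha_*$ is admissible and gives $\mu(\alpha)\le(1-\alpha_*/4)\mu$.*

*Proof* We have $\|\mathbf r\|^2\le(\beta+\beta^2)/K^2\le3\beta/(2K^2)$. For $t>1$, the inequality $t\,p(t)\le-\frac89(t^2-1)$ reduces to $(t-2)^2\ge0$. Hence $\mathbf v^T\mathbf p^-\le-\frac89(n/\tau-n)\le-2n/(3\tau)$. Also, $\alpha_2\mathbf v^T\mathbf p^+\le\sqrt n\,\beta/K$. By (5) and (6),
$$\frac{\mu(\alpha)}\mu\le1-\frac23\alpha_*+\sqrt{\beta\tau}\,\alpha_*+\frac38\alpha_*^2\le1-\frac{\alpha_*}4 .$$

Put $\mathbf g=(1-\alpha_2)\min\{\mathbf v^2,\mathbf e\}+\alpha_2\mathbf e$ and $\mathbf z=(\mathbf{dx}\,\mathbf{ds})^-$. From (6)–(8),
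$$\mathbf v^2+\mathbf{vr}\ge\mathbf g\ge\left(\tfrac{16}{25}+\tfrac9{25}\alpha_2\right)\mathbf e,\qquad \|\mathbf z\|_1\le\tfrac38\alpha_2\rho\le\tfrac3{16}\alpha_2 .$$
Therefore $\mathbf g+\mathbf z\ge\frac{16}{25}\mathbf e$. For $t\in[0,1]$,
$$(\mathbf x+t\Delta\mathbf x)(\mathbf s+t\Delta\mathbf s)\ge\tau\mu\big((1-t)\mathbf v^2+t(\mathbf g+\mathbf z)\big)>\mathbf 0,$$
so the next point is positive by continuity. Since $\mu(\alpha)\le\mu$, we have $\mathbf v(\alpha)^2\ge\mathbf g+\mathbf z$. The properties of $P$ now give
$$\|\mathbf p(\alpha)^+\|\le\|P(\mathbf g)\|+\tfrac83\|\mathbf z\|\le(1-\alpha_2)\rho+\alpha_2\rho=\rho. \qquad\square$$

In particular, the fixed-step method never leaves $\mathcal W_{\beta/K}$.

## 4 An Upper Bound on the Coordinates of the Vector v

In this section and the next, we consider the fixed-step method. Let
$$\bar w=\max_iw_i,\qquad \bar v=\max_iv_i\ge2,\qquad \theta_{\rm av}=\frac1n\sum_{i=1}^nw_i\theta(v_i).$$
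We first compare the rates at which the largest and the average product decrease.

**Lemma 4.1** *Let $(\mathbf x,\mathbf s)\in\mathcal W_{\beta/K}$ and $\alpha=(\alpha_*,1)$. Then*
$$\frac{\max_ix_i(\alpha)s_i(\alpha)}{\max_ix_is_i}\le\Big(1-\frac{\alpha_*\theta(\bar v)}2\Big)^2\le\Big(1-\frac{\alpha_*}3\Big)^2, \tag{9}$$
$$\frac{\mu(\alpha)}\mu\ge1-\alpha_*\theta_{\rm av}-\kappa\alpha_*^2\ge \exp(-4\alpha_*/3). \tag{10}$$

*Proof* On $[1,\infty)$ we have $p'\ge-2$, so $t+\alpha_*p(t)/2$ is positive and increasing there. Hence, if $v_i\ge1$,
$$0<v_i+r_i/2\le\bar v\,(1-\alpha_*\theta(\bar v)/2).$$
The same holds if $v_i<1$, because the middle term is then at most $5/4$, while the right-hand side is at least $7/4$. Now (9) follows from (5).

By (6), $\mathbf{dx}^T\mathbf{ds}\ge-\kappa\alpha_*^2n/\tau-\kappa\|\mathbf p^+\|^2$. Since $\kappa p_i^+\le1/8<v_i$, we have $\mathbf v^T\mathbf p^+\ge\kappa\|\mathbf p^+\|^2$. Averaging the equality in (5) gives the first inequality of (10). The second follows from $\kappa\alpha_*\le1/16$ and from $1-17t/16\ge\exp(-4t/3)$ for $t\in[0,1/4]$. □

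The next lemma shows that the largest product is pulled toward the mean.

**Lemma 4.2** *On $\mathcal W_{\beta/K}$, we have $\bar w\,(\theta(\bar v)-\theta_{\rm av})\ge\frac\tau2(\bar w-1)$.*

*Proof* We claim that
$$2\bar v^2t^2\big(\theta(\bar v)-\theta(t)\big)\ge\bar v^2-t^2\qquad\text{for }\tfrac45\le t\le\bar v. \tag{11}$$
For $t\ge1$, it suffices to check $4\bar v^2t^2\ge(\bar v+t)(2\bar v-1)(2t-1)$. The three factors on the right are at most $2\bar v$, $2\bar v$ and $t^2$, respectively.

For $t<1$, the claim reads $t^2(2\theta(\bar v)+\bar v^{-2})\ge1$. Since $\bar v\ge2$, we have $2\bar v-1\ge3\bar v/2$, and so
$$2\theta(\bar v)+\frac1{\bar v^2}\ge2-\frac4{3\bar v}+\frac1{\bar v^2}=\frac{14}9+\Big(\frac23-\frac1{\bar v}\Big)^2\ge\frac{19}{12}>\frac{25}{16}.$$
This proves (11). Substituting $t=v_i$ gives $2\bar ww_i(\theta(\bar v)-\theta(v_i))\ge\tau(\bar w-w_i)$. It remains to average over $i$. □

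**Theorem 4.1** *Assume (4), $M\in\mathcal P_*(\kappa)$ and $n\ge\beta/\tau$, and let $\delta=\sqrt{\beta/(\tau n)}$. For every start in $\mathcal W_{\beta/K}$, the fixed-step method satisfies*
$$\bar w^{(k)}\le1+\delta+\Big(1-\frac{\tau\alpha_*}4\Big)^k\big(\bar w^{(0)}-1-\delta\big)^+\qquad(k\ge0).$$
*In particular, a central start gives $v_i^{(k)}\le\sqrt{(1+\delta)/\tau}$ for all $i$ and $k$.*

*Proof* Let $\lambda=1-\alpha_*\theta_{\rm av}-\kappa\alpha_*^2\in[1/2,1]$. Note that $K\alpha_*=\tau\delta$ and $\delta\le1$. By Lemmas 4.1 and 4.2,
$$\begin{aligned}
\bar w(\alpha)&\le\frac{\bar w}\lambda\Big(1-\alpha_*\theta(\bar v)+\frac{\alpha_*^2}4\Big)
=\bar w+\frac{\alpha_*\bar w}{\lambda}\Big(\theta_{\rm av}-\theta(\bar v)+\frac{K\alpha_*}4\Big)\\
&\le\bar w+\frac{\tau\alpha_*}{4\lambda}\big(\delta\bar w-2(\bar w-1)\big)
\le\bar w-\frac{\tau\alpha_*}{4\lambda}(\bar w-1-\delta).
\end{aligned}$$
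Since $0\le1-\tau\alpha_*/(4\lambda)\le1-\tau\alpha_*/4$, we obtain
$$(\bar w(\alpha)-1-\delta)^+\le(1-\tau\alpha_*/4)(\bar w-1-\delta)^+,$$
and induction completes the proof. □

For $\beta=\tau=1/4$ and $n=7$, the setting discussed in [7, Sect. 6.2], this replaces the bound $\sqrt{28}\approx5.29$ by $2.35$. Because $\mathbf w$ has mean $1$, the theorem also limits the deviations below the mean.

**Corollary 4.1** *Under the assumptions of Theorem 4.1 and with a central start, every iterate satisfies*
$$\|\mathbf w-\mathbf e\|^2\le\|\mathbf w-\mathbf e\|_1\le2\sqrt{\beta n/\tau},\qquad |\{i:v_i<1\}|\le\tfrac43\sqrt{\beta n/\tau}.$$
*If $Kn\alpha_*\le\tau(1-\tau)$, then $\mathbf v\ge\mathbf e$ at every iterate.*

*Proof* We have $\sum_i(1-w_i)^+=\sum_i(w_i-1)^+\le\delta n$ and $|w_i-1|\le1$. Each index with $v_i<1$ contributes more than $1-\tau\ge3/4$ to the first sum. Finally, $\delta n=\sqrt{\beta n/\tau}=Kn\alpha_*/\tau$. □

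## 5 Worst-Case Examples for the Fixed-Step Method

Corollary 4.1 leaves room for a total deficit of order $\sqrt n$. We now show that such a deficit can be concentrated on few coordinates. A large block of variables decreases steadily, and a short chain of further variables turns this motion into a fast oscillation of the last block. Each oscillation lowers the complementarity products of that block.

### 5.1 The Construction

Let $C=42000$. Besides (4), we assume that $K\le2^{n/2}$ and that $d$ is an integer with
$$1\le d\le\frac{\sqrt{\beta\tau n}}{C\log(1/\tau)}. \tag{12}$$
Let $m$ be the integer determined by
$$\frac{Kn}{512\,d}<4^m\le\frac{Kn}{128\,d}. \tag{13}$$
Condition (12) gives $n\ge16C^2d^2$. Hence $m\ge2$, $d\le n/8$, and $m\le\frac12\log_2(Kn)\le3n/8$.

We split the indices into blocks $\mathcal B_0,\dots,\mathcal B_m$ of sizes
$$n_0=n-(m-1)-d\ge n/2,\qquad n_1=\dots=n_{m-1}=1,\qquad n_m=d.$$
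With $c_0=K$ and $c_1=\dots=c_m=1$, define
$$M_{ii'}=\operatorname{sgn}(j-l)\,\frac{2^{j+l}c_l}{Kn_0}\quad(i\in\mathcal B_j,\ i'\in\mathcal B_l),\qquad \mathbf q=\mathbf e-M\mathbf e. \tag{14}$$
The pattern $\operatorname{sgn}(j-l)$ is the skew-symmetric part of Murty's triangular matrix [15]. If $\kappa=0$, then $M$ is skew-symmetric, and the LCP is the optimality system of the self-dual linear program $\min\{\mathbf q^T\mathbf x: M\mathbf x+\mathbf q\ge\mathbf 0,\ \mathbf x\ge\mathbf 0\}$.

Put
$$a_j=2^{-j}\sqrt{Kn_0},\qquad \omega_j=c_jn_j,\qquad \eta_j=\frac{\omega_j}{a_j},\qquad X_j=\frac{c_j}{a_j}\sum_{i\in\mathcal B_j}x_i .$$
Then $\eta_0=\sqrt{\omega_0}=a_0$. By (13),
$$a_m\ge8\sqrt d,\qquad \sqrt{\omega_j}\le a_j/8,\qquad \eta_j\le a_j/64\qquad(1\le j\le m). \tag{15}$$
For every $\mathbf x\in\mathbb R^n$ and $i\in\mathcal B_j$, definition (14) gives
$$a_j(M\mathbf x)_i=\sum_{l=0}^m\operatorname{sgn}(j-l)X_l. \tag{16}$$

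**Lemma 5.1** *The handicap of the matrix (14) equals $\kappa$.*

*Proof* By (16),
$$\sum_jc_j\sum_{i\in\mathcal B_j}x_i(M\mathbf x)_i=\sum_{j,l}\operatorname{sgn}(j-l)X_jX_l=0.$$
Since $1\le c_j\le K$, this implies (2). Now let $\mathbf x$ be $1$ on $\mathcal B_0$, $-1$ on $\mathcal B_1$, and $0$ elsewhere. The products are positive on $\mathcal B_0$ and negative on $\mathcal B_1$, so (2) holds with equality and nonzero sides. □

We run the fixed-step method from $(\mathbf e,\mathbf e)$. The vector $M\Delta\mathbf x$ is constant on each block, so by (3) and induction all iterates are constant on each block. For $i\in\mathcal B_j$, let
$$S_j=a_js_i,\qquad D_j=S_j-X_j,\qquad T_j=S_j+X_j .$$
Then $X_jS_j=\omega_jx_is_i$ and $T_j^2=D_j^2+4X_jS_j$, whence
$$|D_j|\le T_j\le|D_j|+2\sqrt{\omega_jx_is_i}. \tag{17}$$

By (16), the quantities $S_{j+1}-S_j-X_j-X_{j+1}$ and $S_0+S_m-X_0+X_m$ do not change during the run. At the start, $S_j=a_j$ and $X_j=\eta_j$. Therefore every iterate satisfies
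$$D_{j+1}=T_j-b_j\quad(0\le j<m),\qquad D_0=b_m-T_m, \tag{18}$$
where $b_j=a_{j+1}+\eta_j+\eta_{j+1}$ for $j<m$, and $b_m=a_m+\eta_m$.

### 5.2 The Oscillation of the Iterates

We follow the first $N=\lceil5/\alpha_*\rceil\le21/(4\alpha_*)$ steps. By Lemma 4.1,
$$x_i^{(k)}s_i^{(k)}\le1,\qquad \sqrt{x_i^{(N)}s_i^{(N)}}\le\exp(-5/3)<\tfrac15,\qquad \mu^{(k)}\ge\exp(-7) \tag{19}$$
for all $i$ and all $k\le N$. In particular, the method does not stop during these steps if $\varepsilon\le1$. By (3) and (8),
$$\frac{x_i^{(k+1)}}{x_i^{(k)}}+\frac{s_i^{(k+1)}}{s_i^{(k)}}\le2+\frac54\big(p_i^{(k)}\big)^+<3. \tag{20}$$

First we show that $D_1$, which starts at $a_1-\eta_1$, moves to the opposite end of its range.

**Lemma 5.2** *We have $D_1^{(N)}\le-a_1$.*

*Proof* All quantities are taken at iteration $N$. Let $t=T_0-a_0$. By (18), $D_1=t-a_1-\eta_1$, so it suffices to exclude $t>0$. From (15), (17) and (19),
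$$T_0\le|D_0|+0.4\,a_0,\qquad T_j\le|D_j|+a_j/20\quad(j\ge1).$$
Suppose that $t>0$. Then $T_1\le t+1.1\,a_1$. For $1\le j<m$, we have $a_{j+1}\le b_j\le\frac{67}{64}a_{j+1}$, and thus
$$T_{j+1}\le\max\{T_j-b_j,\,b_j\}+a_{j+1}/20\le\max\{T_j,\,1.1\,a_{j+1}\}.$$
Hence $T_m$ and $b_m$ both lie in $[0,\,t+1.1\,a_1]$, so $|D_0|\le t+0.55\,a_0$. This gives $t+a_0=T_0\le t+0.95\,a_0$, a contradiction. □

Each link of the chain doubles the number of such sweeps. To measure their amplitude, let
$$R_j=a_j-4-\sum_{l=1}^{j-1}(\eta_l+\eta_{l+1})\qquad(1\le j\le m).$$
We have $\sum_{l=1}^{m-1}\eta_l\le1/a_m$ and $\eta_m=d/a_m$. Therefore
$$R_{j+1}=R_j-b_j,\qquad R_{j+1}\le b_j-4,\qquad R_j\ge R_m\ge a_m-4-\frac{2+d}{a_m}\ge3\sqrt d. \tag{21}$$

**Lemma 5.3** *For each $1\le j\le m$, there are iterations $0\le k_0<k_1<\dots<k_{2^{j-1}}\le N$ such that $(-1)^lD_j^{(k_l)}\ge R_j$ for all $l$.*

*Proof* For $j=1$, take $k_0=0$ and $k_1=N$, and use Lemma 5.2.

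Assume the statement for some $j<m$. At each $k_l$ we have $T_j\ge R_j$, so $D_{j+1}\ge R_{j+1}$ by (18) and (21).

For consecutive $k_l,k_{l+1}$, choose $k$ with $k_l\le k<k_{l+1}$ and $D_j^{(k)}D_j^{(k+1)}\le0$. Suppose that $X_j^{(k)}\le S_j^{(k)}$ and $X_j^{(k+1)}\ge S_j^{(k+1)}$; the other case is symmetric. Since $\omega_j=1$, we have $X_jS_j\le1$ by (19). Thus $X_j^{(k)}\le1$ and $S_j^{(k+1)}\le1$. By (20), $X_j^{(k+1)}\le3$. Hence $T_j^{(k+1)}\le4$, and
$$D_{j+1}^{(k+1)}\le4-b_j\le-R_{j+1}.$$
In particular, $k+1\ne k_{l+1}$. Inserting these iterations between the old ones proves the statement for $j+1$. □

### 5.3 The Loss of Centrality

**Theorem 5.1** *Assume (4), (12) and $1+4\kappa\le2^{n/2}$. Apply the fixed-step method with $\varepsilon\le1$ to the LCP (14), whose handicap is $\kappa$, starting from $(\mathbf e,\mathbf e)$. There is an iteration $k<\lceil5/\alpha_*\rceil$ at which all $d$ indices $i\in\mathcal B_m$ satisfy*
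$$p_i^{(k)}\ge\frac{\beta\tau}{C(1+4\kappa)d},\qquad\text{and hence}\qquad v_i^{(k)}<1 .$$

*Proof* Fix $i\in\mathcal B_m$ and let $f_k=\frac12\log(S_m^{(k)}/X_m^{(k)})$. At iteration $k$, we have $D_m=2\sqrt{X_mS_m}\,\sinh f_k$ and $X_mS_m\le d$. Thus $|D_m|\ge3\sqrt d$ forces $|f_k|>1$. By Lemma 5.3 and (21),
$$\sum_{k=0}^{N-1}|f_{k+1}-f_k|\ge2^m. \tag{22}$$

Let $y=x_i^{(k+1)}/x_i^{(k)}$ and $z=s_i^{(k+1)}/s_i^{(k)}$. Then $(y+z)/2=\sqrt{yz}\,\cosh(f_{k+1}-f_k)$, so (20) gives
$$\log(yz)\le\tfrac54\big(p_i^{(k)}\big)^+-2\log\cosh(f_{k+1}-f_k).$$
We sum over $k$. The function $\log\cosh$ is even, convex, and increasing on $[0,\infty)$, so (22) yields
$$\frac54\sum_{k=0}^{N-1}\big(p_i^{(k)}\big)^+\ge2N\log\cosh\frac{2^m}N+\log\big(x_i^{(N)}s_i^{(N)}\big). \tag{23}$$

By (4) and (13), $2^m/N\le\frac{\alpha_*}5\sqrt{Kn/128}<0.01$. For $|t|\le0.01$, we have $2\log\cosh t\ge\log(1+t^2)\ge0.99\,t^2$. The first term on the right of (23) is therefore at least
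$$0.99\,\frac{4^m}N\ge0.99\cdot\frac{Kn}{512\,d}\cdot\frac{4\alpha_*}{21}\ge\frac{\sqrt{\beta\tau n}}{3000\,d}.$$
By (8) and (19), $x_i^{(N)}s_i^{(N)}\ge\frac{16}{25}\tau\exp(-7)\ge\tau^7$. By (12), the second term is thus at least $-\sqrt{\beta\tau n}/(6000\,d)$. Consequently,
$$\frac1N\sum_{k=0}^{N-1}\big(p_i^{(k)}\big)^+\ge\frac{4\alpha_*}{21}\cdot\frac45\cdot\frac{\sqrt{\beta\tau n}}{6000\,d}=\frac{\beta\tau}{39375\,Kd}.$$
Some term is at least this average, and $\mathbf p$ is constant on $\mathcal B_m$. □

Thus (1) fails for every choice of the constants. Together with Sect. 4, the theorem determines the order of the worst case.

**Corollary 5.1** *Fix $\beta$ and $\tau$ as in (4). Let $n$ be sufficiently large and $1+4\kappa\le2^{n/2}$. Take suprema over all LCPs of size $n$ with handicap $\kappa$, all central starts, and all iterates of the fixed-step method. Then*
$$\sup\,(\bar w-1)=\Theta(n^{-1/2}),\qquad \sup\,|\{i:v_i<1\}|=\Theta(n^{1/2}),$$
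$$\sup\,\|\mathbf w-\mathbf e\|=\Theta(n^{1/4}),\qquad \sup\,\|\mathbf p^+\|=\Theta\Big(\frac1{1+\kappa}\Big).$$
*The constants and the threshold on $n$ depend only on $\beta$ and $\tau$.*

*Proof* The upper bounds are Theorem 4.1, Corollary 4.1 and Proposition 3.1. For the last lower bound, use Theorem 5.1 with $d=1$. For the others, use the largest $d$ allowed by (12). Some iterate then has $d=\Omega(\sqrt n)$ coordinates with $w_i<\tau\le1/4$. Hence $\|\mathbf w-\mathbf e\|\ge\frac34\sqrt d$ and $\bar w-1\ge3d/(4n)$. □

**Remark 5.1** Every smaller fixed value of $\alpha_1$ equals $\alpha_*$ for a smaller $\beta$, and $Kn\alpha_*=\sqrt{\beta\tau n}$. Our results therefore also locate the step length at which (1) becomes true. From a central start, a fixed $\alpha_1\le\alpha_*$ preserves $\mathbf v\ge\mathbf e$ if $\alpha_1\le\tau(1-\tau)/(Kn)$. It can fail to do so if $\alpha_1\ge C\log(1/\tau)/(Kn)$ and $K\le2^{n/2}$. By (10), securing (1) through a shorter fixed step thus costs a factor of order $\sqrt n$ in the number of iterations.

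**Remark 5.2** For $\beta=\tau=1/4$, condition (12) requires $n$ to be about $5.5\cdot10^{10}$ or more. Theorem 5.1 says nothing about problems of the sizes tested in [7].

## 6 The Dependence of the Neighborhood on the Handicap

By Corollary 5.1, a neighborhood that contains the fixed-step iterates needs a radius of order at least $1/(1+\kappa)$. We now show that the line search with $\alpha_2=1$ cannot use a radius of larger order. We say that a rule *breaks down* if the step length it prescribes does not exist.

### 6.1 An Example for Every Transforming Function

Let $\varphi$ be any transforming function, and let $\tau\in(0,1)$, $\rho>0$ and $\alpha_2\in(0,1]$. Put $t_0=-\frac12\sqrt\tau\,p(1/\sqrt\tau)>0$, and choose $H\ge\max\{1,\,1/t_0-1\}$. For $G>0$, let
$$M=\begin{pmatrix}1&0&0\\2H&1&0\\2H-G(H-1)&-G&1\end{pmatrix},\qquad \mathbf q=\mathbf e-M\mathbf e. \tag{24}$$
All principal minors equal $1$, so $M$ is sufficient. The parameter $G$ has no effect on the first step, but it dominates the second.

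**Lemma 6.1** *Start the minimizing or the greedy rule at $(\mathbf e,\mathbf e)$. If the first step exists, it leads to a point that does not depend on $G$ and satisfies*
$$x_1=s_1>\tfrac12,\qquad x_2=x_3\ge x_1,\qquad s_2=s_3=2x_1-x_2,\qquad p_1<0,\qquad p_2=p_3=\rho/\sqrt2 .$$

*Proof* With $t=\alpha_1t_0$, the solution of (3) is
$$\Delta\mathbf x=t(-1,\,H-1,\,H-1)^T,\qquad \Delta\mathbf s=-t(1,\,H+1,\,H+1)^T.$$
The next point is positive exactly when $t<1/(H+1)$, and this implies $\alpha_1<1$. Its first product is $(1-t)^2$, and the other two are $(1-t)^2-H^2t^2$. Hence $v_1>1$, and $\mu(\alpha)$ is strictly decreasing in $t$.

Both rules therefore select the largest admissible $t$. All the other constraints are strict inequalities, so by continuity $\|\mathbf p^+\|=\rho$ at this value. The stated relations follow. □

At the point given by Lemma 6.1, define
$$y=\frac{x_2s_2}{x_1^2},\qquad \zeta=\frac{\alpha_2p_2}{v_2}\ge\frac{\alpha_2\rho}{\sqrt2}.$$
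For a second step with any $\alpha_1\ge0$, let $u=-\alpha_1p_1/(2v_1)\ge0$ and $z_i=\Delta x_i/x_i$.

**Lemma 6.2** *In the second step, $x_1(\alpha)=s_1(\alpha)=(1-u)x_1$ and $s_i(\alpha)=(1+\zeta-z_i)s_i$ for $i=2,3$. Moreover,*
$$z_3\ge\frac G4(2u+\zeta y).$$

*Proof* The equalities follow from (3) and the first row of $M$. Using $x_2+s_2=2x_1$, the other two rows give
$$z_2=Hu+\frac{\zeta s_2}{2x_1}\ge0,\qquad z_3=z_2+\frac G{2x_1}\big(x_2z_2-(H-1)ux_1\big).$$
Since $x_2\ge x_1$, the expression in parentheses is at least $ux_1+\zeta yx_1/2$. □

**Theorem 6.1** *Let $\varphi$ be any transforming function, and fix $\tau\in(0,1)$, $\rho>0$, $\alpha_2\in(0,1]$ and $\varepsilon\le1/4$. For all sufficiently large $G$, both the minimizing and the greedy rule, started at $(\mathbf e,\mathbf e)$, break down on the LCP (24) in the first or second iteration. If the first step exists, then every $\alpha_1\ge0$ gives $s_3(\alpha)<0$ in the second.*

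*Proof* After the first step, $\mathbf x^T\mathbf s>1/4$, so the method does not stop. The positive numbers $\zeta$ and $y$ do not depend on $G$. By Lemma 6.2, any $G>4(1+1/\zeta)/y$ gives $z_3>1+\zeta$. □

The proof uses the shape of the neighborhood only to obtain $v_2<1$. It therefore also applies when $\|\mathbf p^+\|$ is replaced by the measure $\|\mathbf v\mathbf p^+\|$ of [1]. There is no conflict with [16], where the step along the positive part is not a prescribed constant.

### 6.2 The Largest Possible Radius

We return to $\varphi(t)=t-\sqrt t$ and $\tau\le1/4$. Here $t_0=\theta(1/\sqrt\tau)/2\ge1/3$, so we may take $H=2$. The first step exists, because $v_2$ decreases strictly from $1/\sqrt\tau$ to $0$ along the first direction, and $p$ is decreasing and unbounded near $1/2$.

**Example 6.1** Consider the greedy variant of [7] with its default parameters $\tau=\rho=1/4$ and $\alpha_2=1$. Since $p(0.9)>\rho/\sqrt2$, the first iterate has $v_2>0.9$. Hence $y=w_2/w_1\ge\tau v_2^2/3>0.0675$. Also $1/\zeta\le4\sqrt2$, so $4(1+1/\zeta)/y<400$. With exact line search, the variant therefore has no feasible second step on
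$$M=\begin{pmatrix}1&0&0\\4&1&0\\-396&-400&1\end{pmatrix},\qquad \mathbf q=\begin{pmatrix}0\\-4\\796\end{pmatrix}.$$

The neighborhood can be lost at smaller values of $G$ than positivity is. This gives the exact order of the threshold.

**Theorem 6.2** *Let $\varphi(t)=t-\sqrt t$, $\tau\in(0,1/4]$, $\rho\in(0,1/2]$, $\alpha_2\in(0,1]$ and $\kappa\ge0$.*

1. *Suppose that $(1+4\kappa)\alpha_2\rho\le1/4$. For every $\mathcal P_*(\kappa)$-LCP and every point of $\mathcal W_\rho$, the step $\alpha_1=\sqrt{\tau\alpha_2\rho/((1+4\kappa)n)}$ is admissible and gives $\mu(\alpha)\le(1-\alpha_1/4)\mu$.*
2. *Suppose that $(1+4\kappa)\alpha_2\rho\ge6000/\tau^2$. There is a $3\times3$ $\mathcal P_*(\kappa)$-LCP on which both line search rules move from $(\mathbf e,\mathbf e)$ to a point with $\mathbf x^T\mathbf s>1/4$ at which no $\alpha_1\ge0$ is admissible.*

*Proof* The first statement is Proposition 3.1 with $\beta=K\alpha_2\rho$. For the second, take (24) with $H=2$ and $G=48/(\tau\sqrt{\alpha_2\rho})>270$.

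We first bound the handicap. For $\mathbf x\in\mathbb R^3$, the coordinates of $\mathbf x(M\mathbf x)$ are
$$x_1^2,\qquad (x_2+2x_1)^2-4x_1^2,\qquad x_3(x_3+L),$$
where $L=(G+4)x_1-G(x_2+2x_1)$. Let $\Sigma$ be the sum of the positive ones. Then $x_1^2\le\Sigma$ and $(x_2+2x_1)^2\le4\Sigma$, so $|L|\le(3G+4)\sqrt\Sigma$. The negative coordinates have total absolute value at most
$$4x_1^2+\frac{L^2}4\le\Big(4+\frac{(3G+4)^2}4\Big)\Sigma\le\frac52G^2\,\Sigma\le K\Sigma .$$
Thus $M\in\mathcal P_*(\kappa)$.

Now consider the first iterate. By (8), $\zeta<1/2$ and $y\ge\tau v_2^2/3\ge\tau/5$. With $B=\zeta+2u$, Lemma 6.2 gives
$$z_3\ge G\tau B/20. \tag{25}$$
Suppose that the second step is admissible. Then
$$P(v_2(\alpha)^2)+P(v_3(\alpha)^2)\le\sqrt2\rho=2P(v_2^2).$$
The function $P$ is convex, and it is strictly decreasing on $(1/4,1]$. Hence $v_2(\alpha)^2+v_3(\alpha)^2\ge2v_2^2$. Both points have $\|\mathbf v\|^2=3/\tau$, so $v_1(\alpha)\le v_1$. Therefore
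$$\frac12\sum_{i=2}^3\frac{x_i(\alpha)s_i(\alpha)}{x_is_i}\ge\frac{\mu(\alpha)}\mu\ge\frac{x_1(\alpha)s_1(\alpha)}{x_1s_1}\ge1-2u .$$
The $i$th ratio on the left equals $(1+\zeta/2)^2-(z_i-\zeta/2)^2$. It follows that
$$\tfrac12(z_3-\zeta/2)^2\le\zeta+\zeta^2/4+2u\le\tfrac98B .$$
Since $\zeta\le\sqrt B$, we obtain $z_3\le2\sqrt B$. With (25), this gives $G^2\tau^2B\le1600$. However, $B\ge\alpha_2\rho/\sqrt2$ gives $G^2\tau^2B\ge48^2/\sqrt2>1600$, a contradiction. □

**Remark 6.1** For $\alpha_2=1$ and fixed $\beta,\tau$, Theorem 6.2 shows that the radius $\beta/(1+4\kappa)$ of [7] is optimal up to a constant factor. The dependence on $\kappa$ can nevertheless be moved into the step. By Proposition 3.1, the step lengths $(\alpha_*,1/K)$ keep the iterates in the $\kappa$-independent neighborhood $\mathcal W_\beta$. They reach $\mathbf x^T\mathbf s\le\varepsilon$ in
$$O\Big((1+4\kappa)\sqrt n\,\log\frac{n\mu^{(0)}}\varepsilon\Big)$$
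iterations, which is the bound of [7].

## 7 Conclusion

We answered two questions of E.-Nagy and Varga. With the theoretical step length and a central start, the coordinates of $\mathbf v$ are bounded above by a constant, but they need not stay above $1$, even for self-dual linear programs. For fixed parameters, large $n$ and $1+4\kappa\le2^{n/2}$, the worst Euclidean proximity has order $n^{1/4}$.

With a constant step along the positive part, no transforming function allows a radius independent of the handicap. For $t-\sqrt t$, the quantity that has to be $O(1/(1+\kappa))$ is the product of that step and the radius.

It remains open how small a problem can violate (1) under the theoretical step length, and whether the restriction on $\kappa$ in Corollary 5.1 can be removed.
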